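\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CL}{\mathcal{L}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\title{\bfseries A Short Proof of Global Convergence\\
of Second-Order Methods for Overparameterized\\
Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Second-order optimizers are widely used to train neural networks (NNs) that solve partial differential equations (PDEs). Riedl, Sirignano and Spiliopoulos recently proved that regularized Newton and Gauss--Newton training of a shallow physics-informed NN converges, at an explicit rate in the width, to a deterministic iteration whose PDE residual tends to zero. We give a short, self-contained proof of this result, for both methods and with the same rate. The proof never solves the linear system that defines a training step. Averaging its rows shows directly that the finite NN satisfies the limit iteration up to a small defect, and these defects accumulate slowly because the limit residual map is nonexpansive. The resulting error bound is cubic instead of exponential in the number of steps. In particular, the loss of the finite NN vanishes in probability when the number of steps grows like a small power of the width. The density statement behind global convergence is proved by odd reflection, without Schauder theory.
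\end{abstract}

\section{Introduction}
\label{sec:intro}

Physics-informed neural networks (PINNs)~\cite{RPK} and the deep Galerkin method~\cite{SS} solve a partial differential equation (PDE) by fitting a neural network (NN) to the equation itself. Riedl, Sirignano and Spiliopoulos~\cite{RSS} established global convergence of this procedure for two second-order optimizers. Their result has two parts: the training dynamics have a deterministic infinite-width limit \cite[Theorem~2.4]{RSS}, and the PDE residual of this limit tends to zero \cite[Theorem~2.7]{RSS}. The purpose of this paper is to prove both parts more simply.

The setting is that of~\cite{RSS}. Let $\CL$ be a second-order linear operator on a bounded domain $U\subset\bbR^d$. A solution of
\begin{equation}
\label{eq:PDE}
\CL u=h\quad\text{in }U,\qquad u=0\quad\text{on }\partial U
\end{equation}
is approximated by the NN
\begin{equation}
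\label{eq:NN}
g^N_\theta(x)=\frac{\chi(x)}{N^\beta}\sum_{i=1}^N c^i\sigma(w^i\cdot x+\eta^i),
\qquad \theta^i=(c^i,w^i,\eta^i)\in\bbR^{d+2},
\end{equation}
where $\beta\in(1/2,1)$ and the fixed factor $\chi$ enforces the boundary condition.

\paragraph{Newton and Gauss--Newton training.}
The loss is $L^N(\theta)=\frac12\|h-\CL g^N_\theta\|_{L^2(U)}^2$. Given a step size $\alpha>0$, a regularization parameter $\gamma>0$ and independent initial neurons $\theta_0^i\sim\mu_0$, one iterates
\begin{equation}
\label{eq:step}
\theta_{k+1}=\theta_k+\alpha z_k,
\qquad
\big(\gamma N^{1-2\beta}\,\Id+P^N_{\theta_k}\big)z_k=-\nabla L^N(\theta_k),
\end{equation}
with $z_k=0$ if the matrix is singular. Newton's method uses $P^N_\theta=\nabla^2L^N(\theta)$. The Gauss--Newton method uses the Gram matrix $P^N_\theta=\int_U\CL\nabla_\theta g^N_\theta\,(\CL\nabla_\theta g^N_\theta)^\top dx$.

\subsection{Contributions}

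\begin{itemize}[leftmargin=25pt]
\item \emph{A direct proof of the infinite-width limit.}
Theorem~\ref{thm:limit} contains \cite[Theorem~2.4]{RSS}. It follows from a derivative bound for one neuron, a variance computation at initialization and one deterministic comparison, Lemma~\ref{lem:main}. These take the place of the seventeen lemmas in \cite[Section~3]{RSS}.
\item \emph{Polynomial dependence on the training horizon.}
The error over $K$ steps carries the factor $K^3$, whereas the constants in~\cite{RSS} grow exponentially in $K$. Corollary~\ref{cor:joint} uses this to let width and training time grow together.
\item \emph{A self-contained proof of global convergence.}
Theorem~\ref{thm:global} contains \cite[Theorem~2.7, Corollary~2.8 and Theorem~2.10]{RSS}. The key fact, that $h$ is orthogonal to the null space of the limit kernel, is quoted there from~\cite{JSC} and rests on Schauder theory~\cite{CJS}. We prove it directly.
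\end{itemize}

\paragraph{Mathematical ideas.}
The difficulty is that \eqref{eq:step} is implicit, of growing dimension and, for Newton's method, possibly indefinite. The proof in~\cite{RSS} solves this system by a push-through identity. That produces a random, time-dependent kernel operator built from inverse Hessian blocks and a resolvent. The operator is shown to be well defined, to map into $H^2(U)$ and to converge in norm. A preliminary induction bounds the trajectory, a further lemma bounds the Taylor remainder, and Gr\"onwall's inequality concludes.

Two observations make most of this unnecessary. First, the rows of \eqref{eq:step} are coupled only through one function, the linearized residual. Averaging the rows gives two approximate relations from which this function can be eliminated by the \emph{deterministic} limit resolvent. No finite-width Newton kernel is formed, and a single estimate covers the Hessian term, the motion of the neurons and the nonlinearity of the NN. Second, the limit residual map is nonexpansive. Errors in the residual therefore merely add up, and the comparison with the limit supplies the required bound on the residual by itself.

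\subsection{Organization}

Section~\ref{sec:main} lists the assumptions, rewrites the training step and states the results. Section~\ref{sec:proof:limit} proves convergence to the infinite-width limit, and Section~\ref{sec:proof:global} proves global convergence.

\subsection{Related works}

\emph{Second-order training}:
The closest works are~\cite{RSS} and its predecessor on regression~\cite{RSSreg}, both based on the push-through identity. From~\cite{RSS} we take the limit equation, the idea of bounding the step of each neuron by a weight $1+|w_0^i|^2$, the observation that the regularizer dominates the indefinite part of the Hessian, and the concluding eigenfunction expansion. Other analyses of Gauss--Newton training of wide NNs for regression include \cite{Cai,AMW,Cayci}.

\emph{Linearization and iterative regularization}:
Comparing a wide NN with its linearization at initialization goes back to \cite{JGH,COB}. The linearized residual is a familiar tool for the Levenberg--Marquardt method~\cite{Hanke}, and for $\alpha=1$ the limit equation is iterated Tikhonov regularization~\cite{HG}. Our comparison follows the classical principle that consistency and stability imply convergence.

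\emph{Density of NNs with boundary conditions}:
The reduction of global convergence to the density of the span of the functions $\chi\,\sigma(w\cdot x+\eta)$ is taken from~\cite{JSC}. That density is obtained in~\cite{CJS} from Hornik's theorem~\cite{Hornik}, Schauder theory and a study of quotients $u/\chi$ at the boundary. We replace the last two by mollifying an odd extension. This is a standard device, used for example in~\cite{GMP}; applied in a chart that has $\chi$ as a coordinate, it also performs the division by $\chi$.

\subsection{Notation}

We work in the Hilbert spaces $X=H^2(U)\cap H^1_0(U)$, with the $H^2$ norm, and $Y=L^2(U)$. The symbol $\|\cdot\|$ denotes the norm of $X$ or $Y$, or the operator norm of a linear or bilinear map. We write $\langle\cdot,\cdot\rangle$ for the inner product of $Y$, $|\cdot|$ for the Euclidean norm and ${}^*$ for adjoints. For $\vartheta=(c,w,\eta)\in\bbR^{d+2}$ put
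\[
\phi(\vartheta)(x)=\chi(x)\,c\,\sigma(w\cdot x+\eta),
\qquad
\psi(\vartheta)=\CL\phi(\vartheta).
\]
Primes on $\phi$ and $\psi$ are derivatives in $\vartheta$, so that $\phi'(\vartheta):\bbR^{d+2}\to X$. We abbreviate
\begin{gather*}
g_k=g^N_{\theta_k},\qquad r_k=h-\CL g_k,\qquad \omega_i=1+|w_0^i|^2,\\
\eps=N^{\beta-1},\qquad \kappa_N=N^{1/2-\beta}+N^{\beta-1}.
\end{gather*}
Constants $C$ may change from line to line. They depend only on the fixed data $U,\CL,h,\chi,\sigma,\mu_0,q,\alpha,\beta,\gamma$, and on further quantities only if these are displayed.

\section{Discussion of the Main Results}
\label{sec:main}

\subsection{Assumptions}

The following assumptions are in force throughout.

\begin{assumption}[PDE]
\label{asm:PDE}
\leavevmode
\begin{enumerate}[label=A\arabic*,leftmargin=35pt]
\item The set $U$ is bounded and open with $C^2$ boundary.
\item The operator $\CL:X\to Y$ is linear and bounded.
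\item\label{asm:solution} There is $u\in X$ with $\CL u=h$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Neural network]
\label{asm:NN}
\leavevmode
\begin{enumerate}[label=B\arabic*,leftmargin=35pt]
\item The activation $\sigma\in C^4_b(\bbR)$ is not constant.
\item\label{asm:mu} Under $\mu_0$, the variable $c$ is bounded, centered and independent of $(w,\eta)$, and the law of $(w,\eta)$ has full support. Moreover, $\bbE|w|^q<\infty$ for some $q\geq8$ such that $\rho\coloneqq1-\beta-2/q>0$.
\item\label{asm:chi} The function $\chi\in C^2(\bbR^d)$ is positive in $U$, and on $\partial U$ it satisfies $\chi=0$ and $\nabla\chi\neq0$.
\end{enumerate}
\end{assumption}

These are implied by \cite[Assumptions~2.1 and~2.3]{RSS}, which additionally ask for a connected domain with $C^{3,\varsigma}$ boundary, for $\chi\in C^3_b$ and for a pointwise bound on $\CL$.

\subsection{Evolution of the NN during training}

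Let $S_k^i$ be the symmetric matrix $\eps\langle r_k,\psi''(\theta_k^i)\rangle$ of size $d+2$ for Newton's method, and let $S_k^i=0$ for the Gauss--Newton method. The $(i,j)$ block of the matrix in \eqref{eq:step} is
\begin{equation}
\label{eq:matrix}
N^{1-2\beta}(\gamma-S_k^i)\,\delta_{ij}+N^{-2\beta}\,\psi'(\theta_k^i)^*\psi'(\theta_k^j),
\end{equation}
and the $i$-th block of the right-hand side is $N^{-\beta}\psi'(\theta_k^i)^*r_k$.

Write $z_k^i=\eps y_k^i$. Since $\eps N^{-\beta}=1/N$, the fundamental theorem of calculus gives
\begin{equation}
\label{eq:increment}
g_{k+1}-g_k=\alpha\int_0^1v_k(s)\,ds,
\qquad
v_k(s)\coloneqq\frac1N\sum_{i=1}^N\phi'(\theta_k^i+s\alpha z_k^i)\,y_k^i .
\end{equation}
If the matrix \eqref{eq:matrix} is invertible, the $i$-th block row of the system, multiplied by $N^\beta$, reads
\begin{equation}
\label{eq:row}
(\gamma-S_k^i)\,y_k^i=\psi'(\theta_k^i)^*\zeta_k,
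\qquad
\zeta_k\coloneqq r_k-\CL v_k(0).
\end{equation}
The function $\zeta_k$ is the linearized residual. It also appears in~\cite{RSS}, where it is defined through a random resolvent.

\subsection{Convergence to the overparameterized regime}

Define
\begin{equation}
\label{eq:operators}
T=\bbE_{\vartheta\sim\mu_0}\big[\phi'(\vartheta)\psi'(\vartheta)^*\big],
\qquad
A=\CL T=\bbE_{\vartheta\sim\mu_0}\big[\psi'(\vartheta)\psi'(\vartheta)^*\big],
\qquad
Q=T(\gamma+A)^{-1}.
\end{equation}
The expectations exist in the Hilbert--Schmidt norm, see the proof of Lemma~\ref{lem:init}. Hence $A$ is compact, self-adjoint and positive semi-definite on $Y$, and $Q:Y\to X$ is bounded. By Fubini's theorem, $T$ has the integral kernel $\bbE[\nabla_\vartheta\phi(\vartheta)(x)\cdot\nabla_\vartheta\psi(\vartheta)(x')]$. Thus $T$ and $Q$ are the operators $T_{B_0^*}$ and $T_{\mathscr B_0^*}$ of~\cite{RSS}. The limit dynamics are
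\begin{equation}
\label{eq:limit}
g_0^*=0,\qquad g_{k+1}^*=g_k^*+\alpha Qr_k^*,\qquad r_k^*=h-\CL g_k^*.
\end{equation}
Applying $\CL$ shows that
\begin{equation}
\label{eq:M}
r_k^*=M^kh,
\qquad
M\coloneqq\Id-\alpha\CL Q=m(A),
\qquad
m(\lambda)\coloneqq1-\frac{\alpha\lambda}{\gamma+\lambda}.
\end{equation}
As in~\cite{RSS}, the step size is always assumed to satisfy $\alpha\|A\|/(\gamma+\|A\|)<2$. Then $|m(\lambda)|<1$ for $0<\lambda\leq\|A\|$. In particular, $\|M\|\leq1$ and $\|r_k^*\|\leq\|h\|$.

\begin{theorem}[Convergence to the infinite-width limit]
\label{thm:limit}
For either method, let $E_{N,K}=\max_{0\leq k\leq K}\|g^N_{\theta_k}-g_k^*\|_{H^2(U)}$.
\begin{enumerate}[label=(\roman*),leftmargin=35pt]
\item For all $N,K\geq1$ and $t\in(0,1]$,
\begin{equation}
\label{eq:tail}
\bbP(E_{N,K}>t)\leq\frac{CK^3\kappa_N}{t}+C\Big(\frac{K}{N^\rho}\Big)^{q/2}.
\end{equation}
\item For every $K\geq1$ and $\delta\in(0,1/2]$ there is a constant $C(K,\delta)$ such that, for all $N\geq1$,
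\begin{equation}
\label{eq:rate}
\bbP\left(E_{N,K}\leq\frac{C(K,\delta)}{\delta}\Big(\frac1{N^{\beta-1/2}}+\frac1{N^{1-\beta}}\Big)\right)\geq1-2\delta.
\end{equation}
\end{enumerate}
\end{theorem}

Part~(ii) is the conclusion of \cite[Theorem~2.4]{RSS}. There it is stated for $N$ above a threshold, with a constant that likewise depends on $K$ and $\delta$. Remark~\ref{rem:width} matches the threshold and the dependence of the constant in detail.

\subsection{Global convergence in the overparameterized limit}
\label{sec:global}

\begin{theorem}[Global convergence]
\label{thm:global}
The dynamics \eqref{eq:limit} have the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=35pt]
\item The residual $r_k^*$ tends to zero in $L^2(U)$, and so the limit loss tends to zero.
\item If $\|v\|_{H^p(U)}\leq C\|\CL v\|$ for all $v\in X$, where $p=1$ or $p=2$, then the solution $u\in X$ of \eqref{eq:PDE} is unique and $\|g_k^*-u\|_{H^p(U)}\leq C\|r_k^*\|\to0$.
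\item Let $\lambda_1\geq\dots\geq\lambda_J>0$ be the $J$ largest eigenvalues of $A$, and let $\Pi$ be the orthogonal projection onto the span of corresponding orthonormal eigenfunctions. Then
\[
\|\Pi r_k^*\|\leq m_J^k\,\|\Pi h\|,
\qquad m_J\coloneqq\max\{|m(\lambda_1)|,|m(\lambda_J)|\}<1 .
\]
For $\alpha=1$ one has $m_J=\gamma/(\gamma+\lambda_J)$.
\end{enumerate}
\end{theorem}

Because \eqref{eq:tail} is polynomial in $K$, the two limits can be taken together.

\begin{corollary}[Growing training horizons]
\label{cor:joint}
Let $K_N=\lceil N^a\rceil$, where
\[
0<a<\min\Big\{\frac{\beta-1/2}{3},\ \frac{1-\beta}{3},\ \rho\Big\}.
\]
For either method, $L^N(\theta_{K_N})\to0$ in probability as $N\to\infty$.
\end{corollary}

\section{Proof Details for Theorem~\ref{thm:limit}}
\label{sec:proof:limit}

\subsection{Auxiliary estimates}

\begin{lemma}[One neuron]
\label{lem:neuron}
The map $\phi:\bbR^{d+2}\to X$ is of class $C^2$. There are constants $C,\Lambda>0$ such that, almost surely, for $j=0,1,2$ and all $i$,
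\begin{equation}
\label{eq:neuron}
\|\phi^{(j)}(\vartheta)\|\leq C\omega_i
\quad\text{and}\quad
\|\psi^{(j)}(\vartheta)\|\leq\Lambda\omega_i
\qquad\text{whenever }|\vartheta-\theta_0^i|\leq1 .
\end{equation}
\end{lemma}

\begin{proof}
Differentiate $\phi(\vartheta)(x)$ at most twice in $\vartheta$ and at most twice in $x$. The result is a finite sum of terms $f(x)\,c^a\,p(w)\,\sigma^{(\ell)}(w\cdot x+\eta)$, with $f$ continuous, $a\in\{0,1\}$, $p$ a monomial of degree at most two, and $\ell\leq4$. These terms are jointly continuous in $(\vartheta,x)$ and bounded by $C(1+|c|)(1+|w|^2)$ on the compact set $\overline U$. So $\phi$ is a $C^2$ map into $C^2(\overline U)$. Its values vanish on $\partial U$, so it is a $C^2$ map into $X$. If $|\vartheta-\theta_0^i|\leq1$, then $|c|\leq C$ and $1+|w|^2\leq3\omega_i$. This proves the first bound, and the second follows because $\CL$ is bounded.
\end{proof}

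All errors will be measured by one quantity, which depends only on the initialization:
\begin{equation}
\label{eq:Delta}
\Delta\coloneqq\|g_0\|
+\Big\|\frac1N\sum_{i=1}^N\phi'(\theta_0^i)\psi'(\theta_0^i)^*-T\Big\|
+\frac\eps N\sum_{i=1}^N\omega_i^3 .
\end{equation}

\begin{lemma}[Initialization]
\label{lem:init}
We have $\bbE\Delta\leq C\kappa_N$.
\end{lemma}

\begin{proof}
Since $q\geq8$, we have $\bbE\omega_1^4<\infty$. The operator $\phi'(\theta_0^i)\psi'(\theta_0^i)^*$ has rank at most $d+2$, so its Hilbert--Schmidt norm is at most $C\omega_i^2$ and is square-integrable. Centered i.i.d.\ vectors in a Hilbert space satisfy $\bbE\|\sum_{i=1}^NZ_i\|^2=N\,\bbE\|Z_1\|^2$. Apply this to $Z_i=\phi(\theta_0^i)$, which is centered by~\ref{asm:mu}, and to $Z_i=\phi'(\theta_0^i)\psi'(\theta_0^i)^*-T$ in the Hilbert--Schmidt norm. We obtain $\bbE\Delta\leq C(N^{1/2-\beta}+N^{-1/2}+\eps)$, and $N^{-1/2}\leq\eps$.
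\end{proof}

\subsection{Comparison with the limit dynamics}

The next lemma is deterministic and is the core of the proof.

\begin{lemma}[Comparison]
\label{lem:main}
Let $R>0$, $K\geq1$ and $0\leq n\leq K$. Suppose that $\|r_k\|\leq R$ for all $k<n$, and that
\begin{equation}
\label{eq:small}
2\Lambda R\max\{1,\alpha K\}\,\eps\max_i\omega_i\leq\gamma .
\end{equation}
Then $\|g_n-g_n^*\|\leq C(R)K^3\Delta$.
\end{lemma}

\begin{proof}
We write $O(a)$ for a term of norm at most $C(R)\,a$.

\emph{Step 1: The neurons move little.}
We show by induction on $k<n$ that the matrix \eqref{eq:matrix} is positive definite and that
\begin{equation}
\label{eq:stepbound}
\|\zeta_k\|\leq\|r_k\|,
\qquad
|y_k^i|\leq\frac{2\Lambda\omega_i}{\gamma}\|r_k\| .
\end{equation}
If this holds at all earlier steps, then $|\theta_k^i-\theta_0^i|\leq2\alpha K\Lambda R\eps\omega_i/\gamma\leq1$ by \eqref{eq:small}. So \eqref{eq:neuron} applies, and $\|S_k^i\|\leq\Lambda R\eps\omega_i\leq\gamma/2$. Hence $\gamma-S_k^i\succeq\gamma/2$. As the second term in \eqref{eq:matrix} forms a Gram matrix, the whole matrix is positive definite, and \eqref{eq:row} holds. Take the scalar product of \eqref{eq:row} with $y_k^i$ and average over $i$:
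\[
0\leq\langle\zeta_k,\CL v_k(0)\rangle=\langle\zeta_k,r_k-\zeta_k\rangle .
\]
Thus $\|\zeta_k\|\leq\|r_k\|$. Now \eqref{eq:row} gives $\frac\gamma2|y_k^i|\leq\Lambda\omega_i\|r_k\|$, which closes the induction.

In particular, the polygon through $\theta_0^i,\dots,\theta_n^i$ has length at most $2\alpha K\Lambda R\eps\omega_i/\gamma\leq1$. By \eqref{eq:neuron} with $j=2$, every point $\vartheta$ on it satisfies
\begin{equation}
\label{eq:frozen}
\phi'(\vartheta)=\phi'(\theta_0^i)+O(K\eps\omega_i^2),
\qquad
\psi'(\vartheta)=\psi'(\theta_0^i)+O(K\eps\omega_i^2).
\end{equation}

\emph{Step 2: The NN satisfies the limit equation up to a small defect.}
Fix $k<n$. By Step~1, $\zeta_k=O(1)$, $y_k^i=O(\omega_i)$ and $S_k^i=O(\eps\omega_i)$. So \eqref{eq:row} and \eqref{eq:frozen} give $\gamma y_k^i=\psi'(\theta_0^i)^*\zeta_k+O(K\eps\omega_i^2)$. For $\vartheta$ on the $i$-th polygon, it follows from \eqref{eq:neuron} and \eqref{eq:frozen} that
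\[
\gamma\,\phi'(\vartheta)\,y_k^i=\phi'(\theta_0^i)\psi'(\theta_0^i)^*\zeta_k+O(K\eps\omega_i^3).
\]
Take $\vartheta=\theta_k^i+s\alpha z_k^i$ and average over $i$. By the definition of $\Delta$,
\begin{equation}
\label{eq:first}
\gamma\,v_k(s)=T\zeta_k+O(K\Delta)\qquad\text{for all }s\in[0,1].
\end{equation}
Inserting the case $s=0$ into $r_k=\zeta_k+\CL v_k(0)$ gives $\gamma r_k=(\gamma+A)\zeta_k+O(K\Delta)$. Apply $Q=T(\gamma+A)^{-1}$ to get
\begin{equation}
\label{eq:second}
\gamma\,Qr_k=T\zeta_k+O(K\Delta).
\end{equation}
Subtracting \eqref{eq:second} from \eqref{eq:first} eliminates $\zeta_k$ and leaves $v_k(s)=Qr_k+O(K\Delta)$. By \eqref{eq:increment},
\begin{equation}
\label{eq:defect}
g_{k+1}=g_k+\alpha Qr_k+O(K\Delta).
\end{equation}

\emph{Step 3: The defects add up.}
Let $e_k=g_k-g_k^*$, so that $\|e_0\|\leq\Delta$. Subtract \eqref{eq:limit} from \eqref{eq:defect}, and then apply $\CL$. For $k<n$ this gives
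\[
e_{k+1}=e_k-\alpha Q\CL e_k+O(K\Delta),
\qquad
\CL e_{k+1}=M\CL e_k+O(K\Delta).
\]
Since $\|M\|\leq1$, the second recursion yields $\CL e_k=O(K^2\Delta)$. Summing the first then yields $e_n=O(K^3\Delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(i) Fix $R=\|h\|+\|\CL\|+1$, and consider the event on which \eqref{eq:small} holds and $C(R)K^3\Delta\leq t$. Let $n\leq K$ and suppose that $\|g_k-g_k^*\|\leq t$ for all $k<n$. For these $k$ we have $\|r_k\|\leq\|r_k^*\|+\|\CL\|t\leq R$, so Lemma~\ref{lem:main} gives $\|g_n-g_n^*\|\leq t$. By induction, $E_{N,K}\leq t$ on this event.

By Markov's inequality and Lemma~\ref{lem:init}, the bound on $\Delta$ fails with probability at most $CK^3\kappa_N/t$. By a union bound and Markov's inequality, \eqref{eq:small} fails with probability at most
\[
N\,(CK\eps)^{q/2}\,\bbE\omega_1^{q/2}\leq C(KN^{-\rho})^{q/2}.
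\]
This proves \eqref{eq:tail}.

(ii) Take $t=CK^3\kappa_N/\delta$, with $C$ from \eqref{eq:tail}. For all but finitely many $N$, we have $t\leq1$ and the last term in \eqref{eq:tail} is at most $\delta$. For those $N$, \eqref{eq:rate} holds with the constant $CK^3$. For each of the remaining $N$, the random variable $E_{N,K}$ is finite, since the iteration is always defined. So \eqref{eq:rate} holds for all $N$ after enlarging the constant.
\end{proof}

The proof is complete. The following remark serves only to compare constants.

\begin{remark}[The width condition of~\cite{RSS}]
\label{rem:width}
On the range of widths considered in~\cite{RSS}, the last enlargement of the constant can be made quantitative. That range is
\[
N^{2\beta-1}\geq\frac{3C_0}{(R_0-\|h\|)^2\delta},
\qquad
\gamma N^\rho\geq2\Lambda RC_w\max\{1,\alpha K\}.
\]
Here $R_0>\|h\|$ is arbitrary, $C_0\geq\bbE\|\psi(\theta_0^1)\|^2$, and
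\[
C_w=1+\Big(\frac{3\,\bbE|w|^q}{\delta}\Big)^{2/q},
\qquad
C_V=\frac{3\,\bbE\omega_1^2}{\delta},
\qquad
R=R_0\Big(1+\frac{2\alpha\Lambda^2C_V}{\gamma}\Big)^K.
\]
In the notation of~\cite{RSS}, $R=C_R$ and $\Lambda=3C_S$, which is an admissible choice in \eqref{eq:neuron}.

By Markov's inequality, each of the bounds $\|r_0\|\leq R_0$, $\max_i\omega_i\leq C_wN^{2/q}$ and $\frac1N\sum_i\omega_i^2\leq C_V$ fails with probability at most $\delta/3$. When all three hold, so does \eqref{eq:small}. Moreover, \eqref{eq:increment} and \eqref{eq:stepbound} then give inductively $\|r_{k+1}\|\leq(1+2\alpha\Lambda^2C_V/\gamma)\|r_k\|$ for $k<K$, so the residuals stay bounded by $R$. Lemma~\ref{lem:main} yields $E_{N,K}\leq C(R)K^3\Delta$. Finally, $\Delta\leq C\kappa_N/\delta$ with probability at least $1-\delta$. Hence \eqref{eq:rate} holds on this whole range with a constant $C(R)K^3$, which depends only on quantities allowed in \cite[Theorem~2.4]{RSS}.
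\end{remark}

\section{Proof Details for Section~\ref{sec:global}}
\label{sec:proof:global}

\subsection{Two density lemmas}

The first lemma is a dual form of Hornik's approximation theorem~\cite{Hornik}. For completeness we include a standard Fourier argument.

\begin{lemma}
\label{lem:ridge}
Let $F$ be a linear functional on $C^2(\bbR^d)$ that is bounded with respect to $\|\cdot\|_{C^2(\overline U)}$. If $F$ vanishes on all functions $x\mapsto\sigma(w\cdot x+\eta)$, then $F=0$.
\end{lemma}

\begin{proof}
For $w\in\bbR^d$, the formula $F_w(f)=F\big(x\mapsto f(-w\cdot x)\big)$ defines a compactly supported distribution on $\bbR$ of order at most two. The hypothesis says that $F_w*\sigma=0$. So $\widehat{F_w}\,\widehat\sigma=0$, and the smooth function $\widehat{F_w}$ vanishes on the support of $\widehat\sigma$. This support contains some $\tau\neq0$, because a bounded non-constant function is not a polynomial. Hence $F(e^{\mathrm i\tau w\cdot x})=\widehat{F_w}(\tau)=0$ for all $w$, that is, $\widehat F=0$. So $F$ vanishes on smooth functions and, by mollification, on $C^2(\bbR^d)$.
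\end{proof}

\begin{lemma}
\label{lem:density}
The set $\{\chi f:f\in C^2(\bbR^d)\}$ is dense in $X$.
\end{lemma}

\begin{proof}
By~\ref{asm:chi} and the inverse function theorem, near each boundary point there are $C^2$ coordinates $\xi=(\xi',\xi_d)$, centered at that point, with $\xi_d=\chi$. Restrict them to a neighborhood $V$ corresponding to a small ball $B$ around $0$, so that the change of variables preserves $H^2$ and $H^1_0$. The set $V\cap\{\chi>0\}$ is connected, contains $V\cap U$ and misses $\partial U$. It therefore equals $V\cap U$, which thus corresponds to the half-ball $B\cap\{\xi_d>0\}$.

By a smooth partition of unity, it suffices to approximate a function $v\in X$ that vanishes outside a compact subset of $U$ or of one such $V$. In the first case, mollify $v$ and divide by $\chi$.

In the second case, work in the coordinates $\xi$ and extend $v$ to a function on $B$ that is odd in $\xi_d$. The extension lies in $H^2(B)$. Indeed, $v$ and its tangential derivatives have zero trace on $\{\xi_d=0\}$, while $\partial_dv$ extends evenly, so neither $v$ nor $\nabla v$ jumps. Mollifying with radial kernels gives functions $v_j\in C_c^\infty(B)$, odd in $\xi_d$, with $v_j\to v$ in $H^2(B)$. Since $v_j(\xi',0)=0$,
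\[
v_j=\xi_d\,f_j,
\qquad
f_j(\xi)=\int_0^1\partial_dv_j(\xi',s\xi_d)\,ds .
\]
The function $f_j$ is smooth and has the same support as $v_j$. In the original coordinates, $f_j\in C_c^2(V)$ and $\chi f_j\to v$ in $H^2(U)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global} and Corollary~\ref{cor:joint}}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We first show that $h\perp\ker A$. Let $Ab=0$ and define $F(f)=\langle b,\CL(\chi f)\rangle$ for $f\in C^2(\bbR^d)$. Keeping only the derivative with respect to $c$, we find
\[
0=\langle Ab,b\rangle=\bbE\,|\psi'(\vartheta)^*b|^2\geq\bbE\Big[F\big(\sigma(w\cdot x+\eta)\big)^2\Big].
\]
The last integrand is continuous in $(w,\eta)$, whose law has full support, so it vanishes identically. Lemma~\ref{lem:ridge} gives $F=0$. By Lemma~\ref{lem:density}, $\langle b,\CL v\rangle=0$ for all $v\in X$. In particular $\langle b,h\rangle=0$, by~\ref{asm:solution}.

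Now let $b$ range over an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_b$. By \eqref{eq:M},
\[
\|r_k^*\|^2=\sum_{b:\,\lambda_b>0}m(\lambda_b)^{2k}\langle h,b\rangle^2 .
\]
Here $|m(\lambda_b)|<1$ in every term, so dominated convergence proves~(i). For~(ii), apply the stability estimate to the difference of two solutions and to $g_k^*-u$. For~(iii), keep only the $J$ leading terms of the sum and use that $m$ is monotone.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:joint}]
The choice of $a$ gives $K_N^3\kappa_N\to0$ and $K_NN^{-\rho}\to0$. By \eqref{eq:tail}, $E_{N,K_N}\to0$ in probability. Since $\|r_{K_N}\|\leq\|r_{K_N}^*\|+\|\CL\|E_{N,K_N}$, the claim follows from Theorem~\ref{thm:global}(i).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMW}
M.~Arbel, R.~Menegaux, and P.~Wolinski.
Rethinking Gauss--Newton for learning over-parameterized models.
arXiv:2302.02904, 2023.

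\bibitem{Cai}
T.~Cai, R.~Gao, J.~Hou, S.~Chen, D.~Wang, D.~He, Z.~Zhang, and L.~Wang.
Gram--Gauss--Newton method: Learning overparameterized neural networks for regression problems.
arXiv:1905.11675, 2019.

\bibitem{Cayci}
S.~Cayci.
A Riemannian optimization perspective of the Gauss--Newton method for feedforward neural networks.
arXiv:2412.14031, 2024.

\bibitem{COB}
L.~Chizat, E.~Oyallon, and F.~Bach.
On lazy training in differentiable programming.
In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem{CJS}
S.~N. Cohen, D.~Jiang, and J.~Sirignano.
Neural Q-learning for solving PDEs.
arXiv:2203.17128, 2022.

\bibitem{GMP}
G.~Grekas, C.~G. Makridakis, and T.~Pryer.
PINN-DG: Residual neural network methods trained with finite elements.
arXiv:2507.03521, 2025.

\bibitem{Hanke}
M.~Hanke.
A regularizing Levenberg--Marquardt scheme, with applications to inverse groundwater filtration problems.
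\emph{Inverse Problems}, 13:79--95, 1997.

\bibitem{HG}
M.~Hanke and C.~W. Groetsch.
Nonstationary iterated Tikhonov regularization.
\emph{J. Optim. Theory Appl.}, 98:37--53, 1998.

\bibitem{Hornik}
K.~Hornik.
Approximation capabilities of multilayer feedforward networks.
\emph{Neural Networks}, 4(2):251--257, 1991.

\bibitem{JGH}
A.~Jacot, F.~Gabriel, and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks.
In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem{JSC}
D.~Jiang, J.~Sirignano, and S.~N. Cohen.
Global convergence of deep Galerkin and PINNs methods for solving partial differential equations.
arXiv:2305.06000, 2023.

\bibitem{RPK}
M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis.
Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations.
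\emph{J. Comput. Phys.}, 378:686--707, 2019.

\bibitem{RSS}
K.~Riedl, J.~Sirignano, and K.~Spiliopoulos.
Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit.
arXiv:2611.34452, 2026.

\bibitem{RSSreg}
K.~Riedl, K.~Spiliopoulos, and J.~Sirignano.
Convergence analysis of Newton's method for neural networks in the overparameterized limit.
arXiv:2605.08352, 2026.

\bibitem{SS}
J.~Sirignano and K.~Spiliopoulos.
DGM: A deep learning algorithm for solving partial differential equations.
\emph{J. Comput. Phys.}, 375:1339--1364, 2018.

\end{thebibliography}

\end{document}
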